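\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Exact Cost of Each Functional Constraint in Non-Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Exact Cost of Each Functional Constraint}
\institute{}
\maketitle

\begin{abstract}
We study systems of non-smooth convex inequalities, and convex programs with such constraints, when each functional is accessed separately through exact values and stochastic subgradients. The $j$-th constraint has its own Lipschitz constant $M_j$, tolerance $\eps_j$ and price $c_j$ per evaluation. Let $\kappa_j=M_j\Theta_0/\eps_j$, where $\Theta_0$ is the size of the domain. We propose a modification of stochastic mirror descent that solves the system at the expected cost $O\big(\sum_j c_j\kappa_j^{2/3}+\max_j c_j\kappa_j^2\big)$ in an arbitrary proximal setup. The estimate has no logarithmic factors, and the method does not need to know the prices. For a prox-function that is uniformly convex of degree $q$, the exponents become $q/(q+1)$ and $q$. We prove a matching lower bound for randomized methods on high-dimensional $\ell_p$-balls, $1<p<\infty$, for all prices and all $\kappa_j$ above a constant. Thus the costs of different constraints add up in full, although the constraints share one bounded domain. The same complexity holds for minimizing the maximum of the functionals. For a convex program it holds up to iterated logarithms, without Slater's condition.
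\end{abstract}

\section{Introduction}
In a convex problem with many functional constraints, most of the running time may go into finding out which constraints are violated. This is especially so when each constraint is itself a large sum, so that a stochastic subgradient is cheap and an exact value is expensive.

The classical methods for such problems switch between productive steps, made at almost feasible points, and non-productive steps, which reduce a violation \cite{Polyak67,NY}. Adaptive and stochastic mirror descent versions were developed in \cite{Bayandina}. They need $O(\kappa^2)$ iterations, where $\kappa=M\Theta_0/\eps$, $M$ is the largest Lipschitz constant, $\Theta_0$ is the size of the domain and $\eps$ is the accuracy. It was observed in \cite{Stonyakin}, and in the stochastic setting by Alkousa \cite{Alkousa}, that a non-productive step may use any violated constraint. In the experiments of \cite{Alkousa}, where the constraints have different Lipschitz constants, this gives a large saving of time. The guarantee, however, remains $O(m\kappa^2)$ values for $m$ constraints, because every productive step needs all of them. This leaves the question of how often each constraint really has to be evaluated.

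Much is known when all the constraints have the same parameters. For minimizing the maximum of $m$ convex functions in the Euclidean setup, Carmon et al.\ \cite{Ball} showed that $\kappa^{2/3}$ passes over the functions are necessary and, for large $m$, sufficient, up to logarithmic factors. Asi et al.\ \cite{Asi} obtained the bound $O\big([m(\kappa\log m)^{2/3}+\kappa^2]\log^2\kappa\big)$. Both methods accelerate an oracle that minimizes the softmax function over small balls. The approach was carried over to the simplex in \cite{Game}, using a relaxed triangle inequality for the divergence, with a better exponent for smooth functions. Other works sample the constraints. Random Polyak steps are analyzed in \cite{Polyak01,Nedic,Chakraborty}, the sampling distribution is learned in \cite{Cotter}, and \cite{Gladin} gains from instances with many nearly active functions. For sums of functions, separate counts for different oracles appear in \cite{Lan}, and different prices in \cite{Mohri}. We know of no result that determines the complexity for constraints with different parameters, or that reaches $\kappa^{2/3}$ passes in a general proximal setup.

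This paper answers both questions. Let the $j$-th constraint have its own ratio $\kappa_j=M_j\Theta_0/\eps_j$ and price $c_j$. Let the prox-function be uniformly convex of degree $q\ge2$, the usual strongly convex case being $q=2$. We show that the complexity of finding a point that satisfies all the constraints within their tolerances is, up to constant factors,
\begin{equation}\label{C}
\Cc=\sum_{j}c_j\kappa_j^{\alpha}+\max_j c_j\kappa_j^{q},\qquad \alpha=\frac{q}{q+1}.
\end{equation}

The upper bound (Theorem~\ref{upper}) holds in every such setup, and it holds constraint by constraint. The $j$-th functional is evaluated $O(\kappa_j^\alpha+\varphi_j\kappa_j^q)$ times on average, where the shares $\varphi_j\ge0$ sum to at most $1$. The first term depends neither on $m$ nor on the other constraints. For example, take $q=2$, unit prices, $\Theta_0=1$, a common tolerance $\eps$, and $m=\eps^{-2}$ constraints with $M_j=j^{-1/2}$. Then $\Cc=O(\eps^{-2})$, while the estimates of \cite{Asi} and \cite{Alkousa} are of order $\eps^{-8/3}$ and $\eps^{-4}$.

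The method uses no smoothing and no inner subproblems. It makes Polyak steps on random constraints, as in \cite{Polyak01,Nedic}, and samples more often the constraints that were violated before, an idea that goes back to Clarkson \cite{Clarkson}. Its counters resemble virtual queues \cite{Neely}. The new element is that each constraint inspects averages of the iterates on its own time scale and may remove a whole block of iterates from the output.

The lower bound (Theorem~\ref{lower}) holds on $\ell_p$-balls with $q=\max\{2,p\}$. It does not follow from the case of equal constraints. Suppose that $q=2$ and that $L$ groups of constraints of very different scales contribute equally to the sum in \eqref{C}. If each group gets its own copy of the hard instance of \cite{Ball}, the copies must share the radius of the ball, and one obtains $L^{2/3}$ in place of $L$. We construct a random hierarchy of chains in which all the groups use the same coordinates.

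The paper has the following structure. Section~\ref{basics} states the problem. Section~\ref{checks} describes the basic step, and Section~\ref{method} the proposed method and its complexity. Section~\ref{lb} proves the lower bound. Section~\ref{objective} treats minimax problems and problems with an objective function.

\section{Problem Statement and Mirror Descent Preliminaries}\label{basics}
Let $Q$ be a compact convex set in a finite-dimensional space with a norm $\|\cdot\|$ and the dual norm $\|\cdot\|_*$. Fix $q\ge2$ and put $q'=q/(q-1)$. Let $d$ be a continuously differentiable convex function on $Q$, and let
$$V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$
We assume that a starting point $x^0\in Q$ and a number $\Theta_0$ are known such that
\begin{equation}\label{prox}
V_x(y)\ge\tfrac1q\|x-y\|^q,\qquad V_{x^0}(y)\le\Theta_0^q\qquad\text{for all }x,y\in Q.
\end{equation}
For $q=2$ this is the standard proximal setup, which covers the Euclidean ball, the simplex and the spectrahedron \cite{BTN}. The mirror step is
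$$\mathrm{Mirr}_x(G)=\arg\min_{y\in Q}\{\langle G,y\rangle+V_x(y)\}.$$

The functionals $g_1,\dots,g_m$ are convex on $Q$, and $g_j$ is Lipschitz-continuous with a known constant $M_j$. An oracle call $(x,j)$ with $x\in Q$ costs $c_j>0$. It returns $g_j(x)$ and, on request, a stochastic subgradient $\nabla g_j(x,\zeta)$, where $\zeta$ is drawn independently of the past and
\begin{equation}\label{oracle}
\E\,\nabla g_j(x,\zeta)\in\partial g_j(x),\qquad \E\,\|\nabla g_j(x,\zeta)\|_*^{q'}\le M_j^{q'}.
\end{equation}
The almost sure bound assumed in \cite{Alkousa} implies this moment bound.

We call the system \emph{solvable} if some $x_*\in Q$ has $g_j(x_*)\le0$ for all $j$. Given tolerances $\eps_j>0$, our basic problem is to find, for a solvable system, a point $\hat x\in Q$ such that
\begin{equation}\label{goal}
g_j(\hat x)\le\eps_j,\qquad j=1,\dots,m.
\end{equation}
We put $\kappa_j=M_j\Theta_0/\eps_j$ and assume that $\kappa_j\ge1$, which can be ensured by increasing $M_j$. The quantities $\Cc$ and $\alpha$ are those of \eqref{C}. The notation $O_q$ hides factors that depend only on $q$.

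We need the standard inequality for the mirror step.

\begin{lemma}\label{mirror}
If $z=\mathrm{Mirr}_x(G)$, then for all $u\in Q$
$$\langle G,x-u\rangle\le V_x(u)-V_z(u)+\tfrac1{q'}\|G\|_*^{q'}.$$
\end{lemma}
\begin{proof}
The optimality condition for $z$ gives $\langle G,z-u\rangle\le V_x(u)-V_z(u)-V_x(z)$. By \eqref{prox} and Young's inequality, $\langle G,x-z\rangle-V_x(z)\le\|G\|_*^{q'}/q'$. Add the two inequalities. \qed
\end{proof}

\section{Stochastic Mirror Descent with Single Constraint Checks}\label{checks}
We measure the violation of the $j$-th constraint by the convex function
$$v_j(x)=\max\{5g_j(x)/\eps_j-1,\;0\}.$$
Condition \eqref{goal} says that $v_j(\hat x)\le4$ for all $j$. The current point will be changed only by Algorithm~\ref{check}, which is a Polyak step on one constraint.

\begin{algorithm}[ht]
\caption{Check of the constraint $j$ at the current point $x$.}\label{check}
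\begin{algorithmic}[1]
\STATE Evaluate $g_j(x)$.
\IF{$v_j(x)>0$}
\STATE $x:=\mathrm{Mirr}_x\big(h\nabla g_j(x,\zeta)\big)$, where $h=g_j(x)^{q-1}/M_j^q$ \quad (a \emph{move} on $j$)
\ENDIF
\end{algorithmic}
\end{algorithm}

Consider any sequence of checks that starts at $x^0$, with the indices chosen on the basis of the past and of independent random draws. Define the \emph{share} of the $j$-th constraint by
\begin{equation}\label{share}
\varphi_j=\frac1{q(5\kappa_j)^q}\;\E\sum_{\text{moves on }j}\big(1+v_j(x)\big)^q,
\end{equation}
where $x$ is the point before the move.

\begin{lemma}\label{fejer}
If the system is solvable, then $\sum_j\varphi_j\le1$.
\end{lemma}
\begin{proof}
Consider a move on $j$ from $x$ to $z$. By \eqref{oracle} and convexity, the conditional expectation of $\langle\nabla g_j(x,\zeta),x-x_*\rangle$ is at least $g_j(x)$. Hence Lemma~\ref{mirror} gives, conditionally on the past,
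$$\E V_z(x_*)\le V_x(x_*)-hg_j(x)+\frac{(hM_j)^{q'}}{q'}=V_x(x_*)-\frac1q\Big(\frac{g_j(x)}{M_j}\Big)^q.$$
At a move we have $g_j(x)/M_j=\Theta_0(1+v_j(x))/(5\kappa_j)$. Sum over the first $t$ checks, use $V\ge0$ and $V_{x^0}(x_*)\le\Theta_0^q$, and let $t\to\infty$. \qed
\end{proof}

The following informal argument explains the exponent $\alpha$. Divide a run into $T$ blocks, and check each constraint about once per block. By Lemma~\ref{fejer}, the largest violation in a typical block is of order $\kappa T^{-1/q}$. If every constraint were violated in only a few blocks, the average of all the blocks would have violations of order $\kappa T^{-1-1/q}$, and $T\approx\kappa^\alpha$ would suffice. So the method has to prevent a constraint from being violated repeatedly, and it has to drop the blocks with an atypically large violation.

\section{The Modification with Credits and Audits}\label{method}
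The proposed method is Algorithm~\ref{main}. A productive step records the current point and makes no test of its feasibility. There are $K$ such steps. For the $j$-th constraint they are divided into $T_j$ consecutive \emph{blocks} of length $L_j=K/T_j$. At the end of each block the constraint is evaluated once, at the average of those points of the block that are still retained. We call this an \emph{audit}. A violation found in an audit is charged to the \emph{credit} $\sigma_j$, and a constraint with little credit is checked more often. If the violation exceeds half of the credit, the block is removed.

\begin{algorithm}[ht]
\caption{Stochastic Mirror Descent with Credits and Audits.}\label{main}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $d(\cdot)$, $Q$, $\Theta_0$, and $M_j,\eps_j$ for $j=1,\dots,m$.
\STATE Let $T_j$ be the least power of two with $T_j^{q+1}\ge16q(10\kappa_j)^q$.
\STATE $K:=\max_jT_j$, $L_j:=K/T_j$. Number the constraints so that $L_1\le\dots\le L_m$.
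\STATE $x:=x^0$, $k:=0$, $I:=\emptyset$, and $\sigma_j:=T_j$ for all $j$.
\REPEAT
\STATE $r_j:=T_j(T_j/\sigma_j)^q$ for all $j$.
\STATE Draw $i\in\{0,1,\dots,m\}$ with probabilities proportional to $K,r_1,\dots,r_m$.
\IF{$i\ge1$}
\STATE Check the constraint $i$ by Algorithm~\ref{check}. \quad (non-productive step)
\ELSE
\STATE $k:=k+1$, $x^k:=x$, $I:=I\cup\{k\}$. \quad (productive step)
\FOR{each $j$ such that $L_j$ divides $k$, in increasing order,}
\STATE $J:=I\cap\{k-L_j+1,\dots,k\}$.
\STATE $D:=\frac{|J|}{L_j}\,v_j\big(\frac1{|J|}\sum_{t\in J}x^t\big)$, with $D:=0$ if $J=\emptyset$. \quad (audit)
\STATE If $D>\sigma_j/2$, then $I:=I\setminus J$. \quad (removal)
\STATE $\sigma_j:=\min\big\{T_j,\;\sigma_j+1-\min\{D,\sigma_j/2\}\big\}$.
\ENDFOR
\ENDIF
\UNTIL{$k=K$}
\ENSURE $\hat x:=\frac1{|I|}\sum_{k\in I}x^k$ if $|I|\ge K/2$, and ``failure'' otherwise.
\end{algorithmic}
\end{algorithm}

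Since $16q\le4^{q+1}$, we have $T_j\le80\kappa_j^\alpha$. By induction, $1\le\sigma_j\le T_j$ at all times. So the probability of a productive step is bounded away from zero, and the method stops almost surely.

For a fixed $j$ and $b=1,\dots,T_j$, let $\sigma_b$ be the credit during the $b$-th block, let $D_b$ be the value of $D$ in its audit, and put
$$\bar D_b=\min\{D_b,\sigma_b/2\},\qquad \pi_b=(T_j/\sigma_b)^q.$$
The credit after the last audit is denoted by $\sigma_{T_j+1}$.

\medskip\noindent\textbf{The output is feasible.}
We have $\sigma_{b+1}\le\sigma_b+1-\bar D_b$, $\sigma_1=T_j$ and $\sigma_{T_j+1}>0$. Therefore
\begin{equation}\label{credit}
\sum_b\bar D_b\le2T_j.
\end{equation}
All blocks are dyadic intervals. Because of the order of the audits, a block audited after the $b$-th block of $j$ either contains it or is disjoint from it. So at the end of the run, the part of $I$ in the $b$-th block is either empty or equal to the set $J$ used in its audit. If it is non-empty, that audit caused no removal, and $D_b=\bar D_b$. By the convexity of $v_j$ and \eqref{credit},
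$$|I|\,v_j(\hat x)\le L_j\sum_b\bar D_b\le2K.$$
Hence $|I|\ge K/2$ implies $v_j(\hat x)\le4$, which is \eqref{goal}.

\medskip\noindent\textbf{Checks and audits see the same violations.}
From now on let the system be solvable. In each iteration, the conditional probability of checking $j$ is $r_j/K$ times that of a productive step. So for any non-negative function $\Phi$ of the state at the start of an iteration,
$$\E\sum_{\text{checks of }j}\Phi=\E\sum_{\text{productive steps}}\frac{r_j}{K}\,\Phi .$$
During the $b$-th block $r_j/K=\pi_b/L_j$. The choice $\Phi=1$ gives
\begin{equation}\label{count}
\E[\text{number of checks of }j]=\E\sum_b\pi_b .
\end{equation}
Since $v_j$ is convex and non-negative, $D_b$ is at most the mean of $v_j(x^k)$ over all $k$ in the block. By Jensen's inequality, $D_b^q$ is at most the mean of $v_j(x^k)^q$. So the choice $\Phi=v_j(x)^q$ and \eqref{share} give
\begin{equation}\label{energy}
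\E\sum_b\pi_bD_b^q\le\E\sum_{\text{checks of }j}v_j(x)^q\le q(5\kappa_j)^q\varphi_j .
\end{equation}

\medskip\noindent\textbf{Few points are removed.}
A removal caused by $j$ deletes at most $K/T_j$ points. It occurs only when $\pi_bD_b^q>(T_j/2)^q$. By \eqref{energy}, the choice of $T_j$ and Lemma~\ref{fejer},
$$\E\,\frac{K-|I|}{K}\le\sum_j\frac1{T_j}\Big(\frac2{T_j}\Big)^qq(5\kappa_j)^q\varphi_j\le\frac1{16}\sum_j\varphi_j\le\frac1{16}.$$
By Markov's inequality, the probability of failure is at most $1/8$.

\medskip\noindent\textbf{Few checks are made.}
Fix $j$, write $T=T_j$, and put $\Psi(\sigma)=\int_\sigma^T(T/t)^q\,dt$. There are three kinds of blocks.
\begin{enumerate}
\item $D_b>1/2$. Then $\sigma_{b+1}\ge\sigma_b-\bar D_b\ge\sigma_b/2$. So $\Psi$ increases by at most $2^q\pi_bD_b\le2^{2q-1}\pi_bD_b^q$. Also $\pi_b\le2^q\pi_bD_b^q$.
\item $D_b\le1/2$ and $\sigma_b+1/2\le T$. Then $\sigma_{b+1}\ge\sigma_b+1/2$. As $\sigma_b\ge1$, the function $\Psi$ decreases by at least $2^{-q-1}\pi_b$.
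\item $D_b\le1/2$ and $\sigma_b+1/2>T$. Then $\Psi$ does not increase, and $\pi_b\le2^q$.
\end{enumerate}
Initially $\Psi=0$, and $\Psi$ is never negative. So its total decrease is at most its total increase, and the sum of $\pi_b$ over the blocks of the second kind is at most $2^{3q}\sum_b\pi_bD_b^q$. Altogether,
\begin{equation}\label{amort}
\sum_b\pi_b\le2^qT_j+2^{3q+1}\sum_b\pi_bD_b^q .
\end{equation}

Let $N_j$ be the number of oracle calls for $g_j$. It consists of the checks and at most $T_j$ audits. By \eqref{count}, \eqref{energy} and \eqref{amort},
$$\E N_j\le(1+2^q)T_j+2q\cdot40^q\varphi_j\kappa_j^q .$$
Finally, each move on $j$ contributes at least $1$ to the sum in \eqref{share}. We have proved the following result.

\begin{theorem}\label{upper}
Let \eqref{prox} and \eqref{oracle} hold. Every point returned by Algorithm~\ref{main} satisfies \eqref{goal}. If the system is solvable, then a point is returned with probability at least $7/8$, and there are numbers $\varphi_j\ge0$ with $\sum_j\varphi_j\le1$ such that
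$$\E N_j\le A_q\big(\kappa_j^{\alpha}+\varphi_j\kappa_j^q\big),\qquad j=1,\dots,m,$$
where $A_q=2q\cdot40^q$. The expected number of stochastic subgradients of $g_j$ is at most $q(5\kappa_j)^q\varphi_j$. In particular, $\E\sum_jc_jN_j\le A_q\Cc$ for every vector of prices.
\end{theorem}

\begin{remark}
A mirror step is computed only in a move. For $q=2$ the method therefore makes $O(\max_j\kappa_j^2)$ mirror steps on average, the same order as in \cite{Alkousa}, in any proximal setup. The constant $A_q$ has not been optimized.
\end{remark}

\section{The Lower Bound}\label{lb}
In this section $1<p<\infty$, $q=\max\{2,p\}$, $Q$ is the unit ball of $\ell_p^n$, and $x^0=0$. Condition \eqref{prox} holds with $d(x)=2^{p-2}\|x\|_p^p/p$ for $p\ge2$, and with $d(x)=\|x\|_p^2/(2(p-1))$ for $p<2$. We take $\Theta_0^q=\max_Qd$, which depends only on $p$.

We show that the cost $\Cc$ is necessary even with exact subgradients. Our functionals are maxima of zero and finitely many affine pieces. The oracle returns the gradient of the first maximal piece in a fixed order.

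We use a chain of hidden coordinates whose links are placed in random constraints, as in \cite{Ball}; see also \cite{NY,WS}. The constraints with the largest $\kappa_j$ carry a long chain. It is so long that an approximate solution could ignore most of it. The other constraints carry bypasses of the chain, on many scales. Together the bypasses force every approximate solution to follow the chain to its end. But on each scale they are so rare that searching for them is no cheaper than walking along the chain.

\subsection{Hidden Coordinates}
Put $p'=p/(p-1)$. Let $\gamma=1$ for $p\ge2$, and $\gamma=1/\sqrt{p'}$ for $p<2$.

\begin{lemma}\label{hidden}
For any integer $N\ge1$ and any $\nu>0$, there are a dimension $n$ and independent random linear functionals $z_1,\dots,z_N$ on $\ell_p^n$ such that:
\begin{enumerate}
\item[(a)] $\|\sum_k\beta_kz_k\|_*\le\|\beta\|_{q'}$ for all $\beta\in\mathbb R^N$;
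\item[(b)] some (random) point $x_*\in Q$ has $z_k(x_*)=\gamma N^{-1/q}$ for all $k$;
\item[(c)] $\E z_k(x)^2\le\nu$ for every fixed $x\in Q$ and all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p\ge2$. Split $x\in\mathbb R^{Nb}$ into parts $x_{(1)},\dots,x_{(N)}$ of length $b\ge1/\nu$. Put $z_k(x)=b^{-1/p'}\langle\xi_k,x_{(k)}\rangle$, where the $\xi_k$ are independent uniform sign vectors. Then (a) holds with equality, and (b) holds for the point with parts $(Nb)^{-1/p}\xi_k$. Also $\E z_k(x)^2=b^{-2/p'}\|x_{(k)}\|_2^2\le1/b$.

Let $p<2$. Take the functionals just constructed for $\ell_2^{e}$, where $e=Nb$. Index the coordinates of $\ell_p^{2^e}$ by $\omega\in\{-1,1\}^e$, and put $Ax=\gamma2^{-e/p'}\sum_\omega x_\omega\omega$. Khintchine's inequality gives $\|A^*y\|_{p'}\le\|y\|_2$, so $\|Ax\|_2\le\|x\|_p$. For $y\in\ell_2^e$, the point with $x_\omega=2^{-e/p}\langle\omega,y\rangle$ has $\|x\|_p\le\|y\|_2$ and $Ax=\gamma y$. Compose the Euclidean functionals with $A$. \qed
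\end{proof}

We call the indices $0,1,\dots,N$ \emph{nodes}, and put $s_0\equiv1$ and $s_k=N^{1/q}z_k/\gamma$ for $k\ge1$. Thus $s_k(x_*)=1$ for all $k$. For a set $W$ of nodes, $s_W$ is the mean of $s_k$ over $k\in W$. By (a), $s_W$ is Lipschitz-continuous with the constant $(N/|W|)^{1/q}/\gamma$.

Fix the constants
$$B=2^{11},\quad\eta=2^{-7},\quad\rho=3\Theta_0/\gamma,\quad H=\max\{1,120\rho\eta^{-1/2}\},\quad\kappa_*=(2H)^{1/\alpha}.$$
Assume that $\kappa_j\ge\kappa_*$ for all $j$, and put $\tau=\rho/(3\max_j\kappa_j)\le1$.

Let $W$ and $W'$ each contain at least $w$ nodes. A \emph{link} from $W$ to $W'$ of width $w$ in the constraint $j$ is the affine piece
$$\frac{\gamma M_j}{2}\Big(\frac wN\Big)^{1/q}\big(s_W(x)-s_{W'}(x)-\tau\big)$$
of $g_j$. It is $M_j$-Lipschitz and negative at $x_*$. It is also negative at any point where $|s_k|<\tau/2$ for all $k\in W\cup W'$. For $w\le N$, any point with $g_j(x)\le\eps_j$ satisfies
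\begin{equation}\label{loss}
s_W(x)-s_{W'}(x)\le\frac{\rho}{\kappa_j}\Big(\frac Nw\Big)^{1/q}.
\end{equation}

\subsection{The Random Instance}
Divide the constraints into classes by the condition $t\le\kappa_j^\alpha<2t$, where $t$ is a power of two. For a class $S$, put $c(S)=\sum_{j\in S}c_j$ and call $t\,c(S)$ its weight. Keep only the non-empty classes for which $\log_2t$ has one fixed residue modulo $11$, chosen to maximize the total weight. List them in decreasing order of $t$. Find the last class whose weight exceeds the total weight of its predecessors, and discard these predecessors.

Denote the remaining classes by $S_0,\dots,S_R$, their values of $t$ by $t_i$, and their weights by $C_i$. Put $F_i=C_0+\dots+C_i$, $F_{-1}=0$, $F=F_R$ and $\theta_i=F_i/F$. The discarded predecessors weigh less than $C_0$. Hence, for $1\le i\le R$,
\begin{equation}\label{classes}
t_{i-1}\ge Bt_i,\qquad F_i\le3F_{i-1},\qquad\text{and}\qquad F\ge\frac1{44}\sum_{j=1}^mc_j\kappa_j^\alpha .
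\end{equation}

Let $\mu_i$ be the least number of the form $2^k$, $k\in\mathbb Z$, with $\mu_i\ge H\theta_i/t_i$. Then $\mu_i\ge B\mu_{i-1}$. Also $\mu_R\le1$, because $t_R\ge\kappa_*^\alpha/2=H$. Define
$$N=\frac1{\mu_0},\qquad n_i=\mu_iN,\qquad w_i=\lceil\eta\theta_in_i\rceil,\qquad \delta_i=1-\Big(\frac{F_{i-1}}{F_i}\Big)^3 .$$
The numbers $n_i$ are powers of two with $n_i\ge B^i$. We have $n_0=w_0=\delta_0=1$ and
\begin{equation}\label{delta}
\delta_i\le3C_i/F_i .
\end{equation}

A \emph{cell} of level $i$ is a set $U=\{l+1,\dots,r\}\subset\{1,\dots,N\}$, where $n_i$ divides $l$ and $r=l+n_i$. For $i\ge1$, let $U^-$ consist of the first $w_i$ nodes of $U$, and $U^+$ of the last $w_i$ nodes. For $i=0$, let $U^-=\{l\}$ and $U^+=\{r\}$.

The cells are labelled independently of each other and of the $z_k$. A cell of level $i$ gets the label $j\in S_i$ with probability $\delta_ic_j/c(S_i)$, and no label with probability $1-\delta_i$. A cell with the label $j$ puts into $g_j$ its \emph{main link}, from $U^-$ to $U^+$, of width $w_i$. A labelled cell of level $i\ge1$ also puts an \emph{exit link}, from $U^+$ to $\{r\}$, of width $1$, into one fixed constraint of $S_0$.

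Each $g_j$ is the maximum of zero and its links. It is convex and $M_j$-Lipschitz, and $g_j(x_*)=0$.

\subsection{Every Solution Reaches the Last Node}
Put $\lambda_i=\mu_i/(20\theta_i^2)$. By \eqref{classes}, for $i\ge1$,
\begin{equation}\label{lambda}
B\lambda_{i-1}\le\frac{n_i}{n_{i-1}}\lambda_{i-1}=\Big(\frac{F_i}{F_{i-1}}\Big)^2\lambda_i\le9\lambda_i .
\end{equation}
For a main link of level $i$ we have $\kappa_j\ge t_i^{1+1/q}$ and $w_i/N\ge\eta\theta_i\mu_i$. So the right-hand side of \eqref{loss} is at most
$$\rho(\eta\theta_i)^{-1/q}\mu_i(\mu_it_i)^{-1-1/q}\le\frac{\rho\mu_i}{\eta^{1/2}H\theta_i^2}\le\frac{\lambda_i}6 .$$
An exit link has the width and the class of a main link of level $0$, so for it the bound is $\lambda_0/6$.

We now define a number $\Lambda(U)$ for each cell $U$ of level $i$. It depends only on the labels of $U$ and of the cells inside it.
\begin{itemize}
\item If $i=0$, then $\Lambda(U)=\lambda_0$.
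\item If $i\ge1$ and $U$ has no label, then $\Lambda(U)$ is the sum of $\Lambda$ over the cells of level $i-1$ in $U$.
\item Let $i\ge1$ and let $U$ be labelled. For $k\in U^-$, partition $\{l+1,\dots,k\}$ greedily into the longest possible cells of levels below $i$, and let $\Lambda_k$ be the sum of $\Lambda$ over them. Then $\Lambda(U)$ is the mean of $\Lambda_k$ over $k\in U^-$, plus $(\lambda_i+\lambda_0)/6$.
\end{itemize}
By induction on $i$, every point satisfying \eqref{goal} has $s_l-s_r\le\Lambda(U)$. In the third case this follows from
$$s_l-s_r=(s_l-s_{U^-})+(s_{U^-}-s_{U^+})+(s_{U^+}-s_r).$$

We claim that $\E\Lambda(U)\le\lambda_i$. This is clear for $i=0$. Let $i\ge1$, and let it hold for the lower levels. The partition that defines $\Lambda_k$ has at most $w_i/n_{i-1}$ cells of level $i-1$, and at most $n_{e+1}/n_e$ cells of each level $e\le i-2$. By \eqref{lambda},
$$\E\Lambda_k\le9\frac{w_i}{n_i}\lambda_i+9\sum_{e=1}^{i-1}\lambda_e\le\Big(9\eta+\frac9B+\frac{81}{B-9}\Big)\lambda_i\le\frac{\lambda_i}8 .$$
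The label of $U$ is independent of the $\Lambda_k$. So, given that $U$ is labelled, the expectation of $\Lambda(U)$ is at most $\lambda_i/8+(\lambda_i+\lambda_0)/6\le\lambda_i/3$. Using \eqref{lambda} and \eqref{delta}, we get
$$\E\Lambda(U)\le(1-\delta_i)\Big(\frac{F_i}{F_{i-1}}\Big)^2\lambda_i+\frac{\delta_i\lambda_i}3\le\Big(\frac{F_{i-1}}{F_i}+\frac{C_i}{F_i}\Big)\lambda_i=\lambda_i .$$

There are $1/\mu_R$ cells of level $R$, and $\lambda_R=\mu_R/20$. By Markov's inequality, the sum of $\Lambda$ over them is at most $1/2$ with probability at least $9/10$. Since $s_0=1$, with this probability
\begin{equation}\label{last}
\text{every point }x\text{ satisfying \eqref{goal} has }s_N(x)\ge1/2 .
\end{equation}

\subsection{The Cost of Reaching the Last Node}
Consider a randomized method whose total cost never exceeds $F/(480H)$. We run it with a modified oracle, which keeps a \emph{frontier} $P$, initially $0$. A cell is \emph{past} if $r\le P$, and \emph{current} if $l\le P<r$. A call $(x,j)$ is processed as follows.
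\begin{enumerate}
\item The answer is computed for the maximum of zero and the following links of $g_j$: those that come from past cells, and the main link of a current cell with the label $j$, if there is such a cell.
\item If there is such a cell, $P$ moves to its last node. This is a \emph{paid jump}.
\item As long as $P\in U^+$ for some current labelled cell $U$ of level at least $1$, the frontier moves to the last node of $U$. This is a \emph{free jump}.
\end{enumerate}

Fix the labels and the random choices of the method. Each answer involves only the $z_k$ with $k$ not exceeding the new frontier. By induction, the event that the frontier equals $P$ before a given call, and on this event the point of that call, are determined by $z_1,\dots,z_P$. The same is true of the output. The number of calls is at most $F/(480H\min_jc_j)$. So by Lemma~\ref{hidden}(c) and Chebyshev's inequality, for small enough $\nu$ the following holds with probability at least $19/20$:
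\begin{equation}\label{small}
|s_k(x)|<\tau/2\ \text{ for all }k>P,\text{ at every call and at the output.}
\end{equation}
A link omitted in step 1 comes from a cell with $l>P$, or is the exit link of a current cell. In both cases all its nodes exceed $P$; in the second case this is due to step 3. Under \eqref{small} such a link is negative, so the modified oracle gives the same answers as the true one.

It remains to bound the final value of $P$. Each labelled cell causes at most one free jump, of length at most $w_i$. By \eqref{delta}, the expected total length of the free jumps is at most
$$N\sum_{i\ge1}\delta_i\frac{w_i}{n_i}\le N\sum_{i\ge1}\Big(3\eta\frac{C_i}F+B^{-i}\Big)\le\frac N{40}.$$

For the paid jumps, fix a cell $U$ of level $i$. Let $X_U$ be the cost of the calls to constraints of $S_i$ made while $U$ is current. Condition on all the randomness except the label of $U$, and consider the reference run in which $U$ has no label. (The modified oracle is defined in this case even for $i=0$.) Let $j_1,\dots,j_e$ be the distinct indices from $S_i$ called in that run while $l\le P<\min U^+$, in the order of their first calls. Put $y=c_{j_1}+\dots+c_{j_e}$.

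The actual run agrees with the reference run until the label of $U$ is called while $U$ is current, or until $P\ge\min U^+$. So $U$ causes a paid jump exactly when its label is one of $j_1,\dots,j_e$. This has the probability $\chi=\delta_iy/c(S_i)$. If the label is $j_a$, then $X_U\ge c_{j_1}+\dots+c_{j_a}$. In all other cases $X_U\ge y$. Hence the conditional expectation of $X_U$ is at least
$$(1-\chi)y+\frac{\delta_i}{c(S_i)}\sum_{a=1}^ec_{j_a}(c_{j_1}+\dots+c_{j_a})\ge(1-\chi)y+\frac{\chi y}2\ge\frac y2 .$$
Thus $U$ causes a paid jump with probability at most $2\delta_i\,\E X_U/c(S_i)$, and the length of this jump is at most $n_i$. By \eqref{delta} and $\mu_i\le2H\theta_i/t_i$,
$$\frac{2\delta_in_i}{c(S_i)}\le\frac{6C_i}{F_i}\cdot\frac{2H\theta_iN}{t_i}\cdot\frac{t_i}{C_i}=\frac{12HN}F .$$
This bound is the same for all levels. Each call is counted in at most one $X_U$, so $\sum_UX_U\le F/(480H)$. Hence the expected total length of the paid jumps is at most $N/40$.

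Consequently, the frontier reaches $N$ with probability at most $1/20$. If it does not reach $N$, and \eqref{small} and \eqref{last} hold, then the output has $s_N<1/2$ and violates \eqref{goal}. So with the true oracle the method succeeds with probability at most $1/20+1/20+1/10=1/5$. By \eqref{classes}, this gives the first term of $\Cc$.

\subsection{The Second Term}
This part is the classical argument of \cite{NY}. Fix $j$ and let the other functionals be zero. Apply Lemma~\ref{hidden} with $N=\lfloor(\gamma M_j/(4\eps_j))^q\rfloor$, which is at least $1$ because $\kappa_j\ge\kappa_*$. Put $\tau'=1/(4N)$ and
$$g_j(x)=\gamma M_jN^{-1/q}\max\Big\{0,\ \max_{1\le k\le N}\big(1-s_k(x)-k\tau'\big)\Big\}.$$
This function is $M_j$-Lipschitz and vanishes at $x_*$.

Let a method call $g_j$ fewer than $N$ times, and answer its $t$-th such call using only zero and the pieces with $k\le t$. The point of this call is independent of $z_t,\dots,z_N$, and the output is independent of $z_N$. For small $\nu$, with probability at least $4/5$, all the corresponding values $|s_k|$ are below $\tau'/2$. Then at the $t$-th call the piece $t$ strictly exceeds all later pieces, so the answers are the true ones. At the output $g_j>\gamma M_jN^{-1/q}/2>\eps_j$.

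One of the two terms in \eqref{C} is at least $\Cc/2$. Averaging over the random instance, we arrive at the following theorem.

\begin{theorem}\label{lower}
For each $p\in(1,\infty)$ there are constants $\kappa_*,c_*>0$ with the following property. Let $m\ge1$, and let the positive numbers $M_j,\eps_j,c_j$ be arbitrary, subject to $\kappa_j\ge\kappa_*$. Then there is a dimension $n$ such that every randomized method on the unit ball of $\ell_p^n$ with total cost at most $c_*\Cc$ satisfies \eqref{goal} with probability at most $1/5$ on some solvable system, even if it receives exact subgradients.
\end{theorem}

\begin{remark}
By Markov's inequality, a method that succeeds with probability $1/2$ on all solvable systems has a worst-case expected cost of at least $c_*\Cc/4$. So Algorithm~\ref{main} is optimal up to a factor depending only on $p$, simultaneously for all vectors of prices.
\end{remark}

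\section{Minimax Problems and Problems with an Objective Function}\label{objective}
We return to a general setup \eqref{prox} and consider the problems
\begin{gather}
\max_{1\le j\le m}g_j(x)\to\min_{x\in Q},\label{minimax}\\
f(x)\to\min\quad\text{subject to }x\in Q,\ \ g_j(x)\le0\ \ (j=1,\dots,m).\label{program}
\end{gather}
In \eqref{minimax} all the tolerances equal $\eps$. Problem \eqref{program} is assumed to be feasible, with the optimal value $f^*$. Its objective is treated as a functional $g_0=f$ with its own $M_0,\eps_0,c_0$, and the index $0$ is included in $\Cc$.

If $f^*$ is known, Theorem~\ref{upper} applies directly to $f-f^*,g_1,\dots,g_m$. Otherwise we search for it, as in the level-set methods of \cite{LNN,Aravkin}. Put $\bar g_j=g_j/\eps_j$, and evaluate all the functionals at $x^0$, at a cost of at most $\Cc$. By \eqref{prox} and $q^{1/q}<3/2$,
\begin{equation}\label{osc}
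|\bar g_j(x)-\bar g_j(x^0)|\le\tfrac32\kappa_j,\qquad x\in Q.
\end{equation}

\begin{lemma}\label{test}
For any levels $b_j\in\mathbb R$, accuracy $\delta\ge1/4$ and $\beta\in(0,1/2]$, there is a test of cost $O_q(\Cc\delta^{-\alpha}\ln(1/\beta))$ that either rejects or returns a point with $\bar g_j\le b_j+\delta$ for all $j$. If the system $\bar g_j\le b_j$ is solvable, the test rejects with probability at most $\beta$.
\end{lemma}
\begin{proof}
Consider an index with $\kappa_j<\delta/4$. If $\bar g_j(x^0)>b_j+\delta/2$, then by \eqref{osc} the system is not solvable, and we reject. Otherwise $\bar g_j\le b_j+\delta$ on all of $Q$, and we drop this index. If no index remains, return $x^0$.

Apply Algorithm~\ref{main} to the remaining functionals $\bar g_j-b_j$, with the tolerance $\delta$ and the Lipschitz bounds $4M_j/\eps_j$. Their ratios are $4\kappa_j/\delta\ge1$, so the bound of Theorem~\ref{upper} is $O_q(\Cc\delta^{-\alpha})$. Interrupt the run before its cost exceeds eight times this bound. On a solvable system it returns a point with probability at least $3/4$. Make $\lceil\log_4(1/\beta)\rceil$ independent runs, and reject if none returns a point. \qed
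\end{proof}

Both searches below proceed in stages with a parameter $\Delta$. It is multiplied by $3/4$ after each stage, and the search ends when $\Delta\le1$. The tests of a stage use $\delta=\Delta/4$. If a stage has at most $t$ tests, each is given the error probability $\beta/(4t\Delta)$. The sum of $1/\Delta$ over the stages is at most $4$. So, with probability at least $1-\beta$, no solvable system is ever rejected, and we assume this below. The total cost is
\begin{equation}\label{total}
O_q\Big(\Cc\,t\sum_{\text{stages}}\Delta^{-\alpha}\ln\frac{4t\Delta}\beta\Big)=O_q\Big(\Cc\,t\ln\frac t\beta\Big).
\end{equation}

For \eqref{minimax}, we keep a point $x$ and a number $b\le\min_Q\max_j\bar g_j$ such that $\max_j\bar g_j(x)\le b+\Delta$. By \eqref{osc} we can start with $x=x^0$, $\Delta=\frac32\max_j\kappa_j$ and $b=\max_j\bar g_j(x^0)-\Delta$. A stage is one test with all the levels equal to $b+\Delta/2$. If it returns a point, that point replaces $x$. If it rejects, $b$ increases by $\Delta/2$. In both cases the invariant holds with $3\Delta/4$. Here $t=1$.

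For \eqref{program}, put $\theta^*=f^*/\eps_0$ and
$$\psi(\theta)=\min_{x\in Q}\max\{\bar g_0(x)-\theta,\ \bar g_1(x),\dots,\bar g_m(x)\}.$$
The function $\psi$ is convex and $1$-Lipschitz, and $\psi(\theta)\le0$ for $\theta\ge\theta^*$. We keep a number $\theta\in[\theta^*-3\kappa_0,\theta^*]$ with $\psi(\theta)\le\Delta$. By \eqref{osc} we can start with $\theta=\bar g_0(x^0)-\frac32\kappa_0$ and $\Delta=3\kappa_0$.

In a stage, let $\theta_0=\theta$ and $\theta_k=\theta+2^{k-2}\Delta$ for $1\le k\le L=\lceil\log_2(12\kappa_0)\rceil$. The $k$-th test uses $b_0=\theta_k+\Delta/2$ and $b_j=\Delta/2$ for $j\ge1$. Its rejection means that $\psi(\theta_k)>\Delta/2$. The $L$-th test returns a point, since $\theta_L\ge\theta^*$. By bisection on the index, with at most $t=2+\lceil\log_2L\rceil$ tests, we find $k$ such that the $k$-th test returned a point and either $k=0$ or the $(k-1)$-th test rejected.

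We claim that $\theta_k\le\theta^*$. This is clear for $k=0$. For $k=1$ we have $\psi(\theta_1)\ge\psi(\theta_0)-\Delta/2>0$. For $k\ge2$ the point $\theta_{k-1}$ is the midpoint of $\theta$ and $\theta_k$, so
$$\psi(\theta_k)\ge2\psi(\theta_{k-1})-\psi(\theta)>0 .$$
The returned point has $\max\{\bar g_0-\theta_k,\bar g_1,\dots,\bar g_m\}\le3\Delta/4$, so we can continue with $\theta=\theta_k$. The point returned in the last stage has $\bar g_0\le\theta^*+1$ and $\bar g_j\le1$ for $j\ge1$. Together with \eqref{total}, this gives our last result.

\begin{theorem}\label{programs}
Let \eqref{prox} and \eqref{oracle} hold, and let $\beta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Problem \eqref{minimax} can be solved to the accuracy $\eps$, with probability at least $1-\beta$, at the cost $O_q(\Cc\ln(1/\beta))$.
\item[(b)] Let $\ell=\ln\ln(16\kappa_0)$. For problem \eqref{program}, a point with $f(\hat x)-f^*\le\eps_0$ and $g_j(\hat x)\le\eps_j$ for all $j\ge1$ can be found, with probability at least $1-\beta$, at the cost $O_q(\Cc\,\ell\ln(\ell/\beta))$.
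\end{enumerate}
\end{theorem}

\begin{remark}
The functionals constructed in Section~\ref{lb} are non-negative and vanish at a common point. So Theorem~\ref{lower} applies to \eqref{minimax}, and also to \eqref{program} with one of them taken as the objective. For a fixed $\beta$, part (a) is therefore optimal up to a constant factor, and part (b) up to the factor $\ell\ln(2\ell)$. Part (b) needs no Slater point and no bound on the Lagrange multipliers.
\end{remark}

\section{Conclusions}
We have determined the cost of solving a system of non-smooth convex inequalities whose members have different Lipschitz constants, tolerances and prices. In the standard proximal setup, the $j$-th constraint needs about $\kappa_j^{2/3}$ evaluations of its own, and all the constraints together share the work of one run of mirror descent. A single method attains this bound in every proximal setup, with the corresponding exponents in uniformly convex setups. On high-dimensional $\ell_p$-balls no randomized method improves it by more than a constant factor.

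Two questions remain open. We do not know whether the iterated logarithms in Theorem~\ref{programs}(b) are necessary when $f^*$ is unknown. Also, unlike the methods of \cite{Bayandina,Alkousa}, Algorithm~\ref{main} uses bounds on the Lipschitz constants, and it would be useful to learn them during the run. The results here are theoretical, and we have not tested the method numerically.

\begin{thebibliography}{99}
\bibitem{Alkousa} Alkousa, M.S.: On modification of an adaptive stochastic mirror descent algorithm for convex optimization problems with functional constraints. arXiv:1904.09513 (2019)
\bibitem{Aravkin} Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Program. \textbf{174}, 359--390 (2019)
\bibitem{Asi} Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. In: NeurIPS (2021). arXiv:2106.09481
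\bibitem{Bayandina} Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A.: Mirror descent and convex optimization problems with non-smooth inequality constraints. In: Large-Scale and Distributed Optimization, pp. 181--213. Springer (2018)
\bibitem{BTN} Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. Lecture notes, Georgia Institute of Technology (2013)
\bibitem{Ball} Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: COLT, pp. 866--882 (2021)
\bibitem{Game} Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. In: SODA (2024). arXiv:2311.10886
\bibitem{Chakraborty} Chakraborty, A., Nedi\'c, A.: Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076 (2026)
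\bibitem{Clarkson} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM \textbf{42}(2), 488--499 (1995)
\bibitem{Cotter} Cotter, A., Gupta, M., Pfeifer, J.: A light touch for heavily constrained SGD. In: COLT (2016). arXiv:1512.04960
\bibitem{Gladin} Gladin, E., Popova, A., Babinskii, G.: Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872 (2026)
\bibitem{Lan} Lan, G.: Gradient sliding for composite optimization. Math. Program. \textbf{159}, 201--235 (2016)
\bibitem{LNN} Lemar\'echal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. \textbf{69}, 111--147 (1995)
\bibitem{Mohri} Mohri, C., Globerson, A., Kaplan, H., Koren, T., Mansour, Y.: Cost-aware learning. arXiv:2604.28020 (2026)
\bibitem{Nedic} Nedi\'c, A.: Random algorithms for convex minimization problems. Math. Program. \textbf{129}, 225--253 (2011)
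\bibitem{Neely} Neely, M.J.: Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan \& Claypool (2010)
\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{Polyak67} Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. \textbf{8}, 593--597 (1967)
\bibitem{Polyak01} Polyak, B.T.: Random algorithms for solving convex inequalities. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 409--422. Elsevier (2001)
\bibitem{Stonyakin} Stonyakin, F.S., Alkousa, M.S., Stepanov, A.N., Barinov, M.A.: Adaptive mirror descent algorithms in convex programming problems with Lipschitz constraints. Trudy Inst. Mat. Mekh. UrO RAN \textbf{24}(2), 266--279 (2018)
\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016). arXiv:1605.08003
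\end{thebibliography}
\end{document}
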